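# The Optimal Additive Constant for Uniform Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C_k$ be the best competitive ratio that a randomized algorithm can guarantee, against an oblivious adversary, for all task systems on the uniform space of $k$ points. We prove that $C_k=H_k+\kappa+o(1)$ as $k\to\infty$, where $H_k$ is the harmonic number. The constant $\kappa$ is given by the growth rate of an explicit Poisson last-passage model, and $1.15<\kappa<2.18$. One rule, the "Rehearsal Algorithm," attains $C_k$ for every $k\ge2$. We also confirm two conjectures of Bein, Larmore and Noga: $2.530<C_3<2.535$, and their subdivided Wedge algorithms, with suitable vertex values, have ratios tending to $C_k$.

Keywords: *Online Algorithms; Task Systems; Work Functions; Last Passage Percolation.*

## 1 The Busker Problem and Other Preliminaries

A busker can play at either of two street corners. At the start of each hour she learns how much she would lose at each corner during that hour, and she may cross to the other corner at a cost of one dollar. Let $x_i$ be the smallest total loss, in hindsight, that would leave her at corner $i$. If she arranges to stand at corner 1 with probability $(1+x_2-x_1)/2$, her expected loss is at most twice the hindsight optimum, plus a constant. This is the two-state algorithm of Chrobak and Noga, as reported in [2], and no rule has a smaller factor. We ask for the best factor when there are $k$ corners.

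Formally, there are $k\ge2$ states, any two at distance 1, and a *task* is a vector $\tau\in[0,\infty)^k$. An online algorithm sees a task, may move, and then pays $\tau_i$ if it is in state $i$. It is $C$-competitive if, on every task sequence fixed in advance, its expected cost is at most $C\cdot\mathrm{OPT}$ plus a constant, where OPT is the offline optimum. We write $C_k$ for the infimum of such $C$. As usual [3], an algorithm can be specified by its distribution over the states. Changing the distribution from $\pi$ to $\pi'$ costs $\|\pi,\pi'\|=\sum_i(\pi_i-\pi'_i)^+$, and serving $\tau$ then costs $\pi'\cdot\tau$.

Borodin, Linial and Saks [4] proved $H_k\le C_k\le 2H_k$, where $H_k=\sum_{i\le k}1/i$. Irani and Seiden [8] lowered the upper bound to $H_k+O(\sqrt{\log k})$. Abernethy, Bartlett, Buchbinder and Stanton [1] lowered it to $H_k+O(\log\log k)$, the best published asymptotic bound that we know. For small $k$, Bein, Larmore and Noga [2] did better with the Wedge Algorithm, whose ratio is $\frac32H_k-\frac1{2k}$. They also reported the lower bound $C_3\ge2.52721$.

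Our main result, Theorem 2, is that $C_k-H_k$ converges, and it identifies the limit $\kappa$. Section 2 prepares for it by constructing an algorithm that is optimal for each $k$. Section 3 finds the limit, and Section 4 treats the two conjectures of [2]. Table 1 compares the bounds. We have no closed form for $\kappa$ and no rate for the $o(1)$ term, and we make no claim about running time.

| | $k=3$ | $k\to\infty$ |
|---|---|---|
| Wedge [2] | $31/12\approx2.583$ | $\frac32H_k-\frac1{2k}$ |
| Abernethy et al. [1] | – | $H_k+O(\log\log k)$ |
| Rehearsal (optimal) | between $2.530$ and $2.535$ | $H_k+\kappa+o(1)$ |
| Earlier lower bounds [2, 4] | $2.52721$ | $H_k$ |

**Table 1. Competitive ratios on the uniform space**

We use the following standard facts [3]. The *work function* $\omega$ records, for each state $i$, the least cost $\omega_i$ of serving the tasks so far and finishing in $i$. It lies in the convex set
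$$\mathcal W=\{x\in\mathbb R^k:\max x-\min x\le1\},$$
and $\mathrm{OPT}=\min\omega$. A task $\tau$ changes it to $\omega\wedge\tau$, where
$$(\omega\wedge\tau)_i=\min\{\omega_i+\tau_i,\ 1+\min(\omega+\tau)\}.$$
We write $e_i$ for the $i$th unit vector, and $x+h$ for $x$ with the scalar $h$ added to each coordinate. $\mathrm{Exp}(\lambda)$ is the exponential law of rate $\lambda$, and $\gamma$ is Euler's constant.

## 2 The Rehearsal Algorithm

Like the Wedge Algorithm, our algorithm is *stable*: its distribution is a function $p(\omega)$ of the current work function. It chooses this function by rehearsing against a random input. Similar ideas appear in learning theory as following a perturbed leader [9] and as random playout against an optimal adversary [7]. See [10] for a related use of priors in competitive analysis.

A *random request* is a task $\xi e_I$, where the state $I$ is uniform and the size $\xi\sim\mathrm{Exp}(1)$ is independent of $I$. Under independent random requests, $\omega-\min\omega$ is a Markov chain on a compact set, with transitions that depend continuously on the position. It therefore has a stationary law. After averaging over permutations of the states, we may take this law to be symmetric. Let $g$ have this law, and put
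$$r=\mathbb E\min(g+\xi e_I),\qquad R_k=\frac1{kr}.$$

Started from $g$, the minimum of the work function grows by $r$ per request in expectation. The update is monotone and commutes with adding constants, and $g$ is within 1 of the true initial work function in every coordinate. So for $N$ random requests
$$|\mathbb E\,\mathrm{OPT}-Nr|\le1.\tag{1}$$
In particular $r>0$, since $k$ consecutive requests of size at least 1 to distinct states cost every schedule at least 1.

For $x\in\mathbb R^k$ define
$$\Phi(x)=R_k\,\mathbb E\min(x+g),\qquad p_i(x)=\mathbb E\,\Phi(x+\xi e_i)-\Phi(x).$$
Equivalently,
$$p_i(x)=R_k\,\mathbb E\min\Big\{\xi,\ \big(\min_{j\ne i}(x_j+g_j)-x_i-g_i\big)^+\Big\}.\tag{2}$$
The Rehearsal Algorithm uses the distribution $p(\omega)$.

For $k=2$, the difference $g_2-g_1$ has mass $\frac14$ at each of $\pm1$ and density $\frac14$ between them. This gives $R_2=2$ and the busker's rule.

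Condition (d) in the next lemma is the integrated form of the differential inequality used in [2], with the sign of the potential reversed. The lemma covers arbitrary tasks.

**Lemma 1** *Let $p$ be a continuous map from $\mathcal W$ to distributions, and let $\Phi:\mathcal W\to\mathbb R$ be continuous. Suppose that the following hold within $\mathcal W$.*

- (a) *$p(x+h)=p(x)$ and $\Phi(x+h)=\Phi(x)+Ch$.*
- (b) *If $x\le x'$ and $x_j=x'_j$, then $p_j(x)\le p_j(x')$.*
- (c) *If $x_i=1+\min x$, then $p_i(x)=0$.*
- (d) *For $s\ge0$, $\ \Phi(x+se_i)-\Phi(x)\ge p_i(x)-p_i(x+se_i)+\int_0^sp_i(x+ue_i)\,du$.*

*Then the stable algorithm $p$ is $C$-competitive.*

*Proof:* Let $\omega'=\omega\wedge\tau$ and $\delta=\omega'-\omega\ge0$. We have $\delta_i=\tau_i$ unless $\omega'_i=1+\min\omega'$. By (c), the service cost is therefore $p(\omega')\cdot\delta$.

We first show that $p(x')\cdot\delta\le p(x)\cdot\delta$ whenever $x$ and $x'=x+t\delta$ lie in $\mathcal W$ and $t\ge0$. Fix $h\ge0$, let $S=\{i:\delta_i>h\}$, and let $z\in\mathcal W$ be the coordinatewise maximum of $x$ and $x'-th$. Then $z$ agrees with $x'-th$ on $S$ and with $x$ off $S$. By (a) and (b),
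$$\sum_{i\in S}p_i(x')\le\sum_{i\in S}p_i(z)=1-\sum_{j\notin S}p_j(z)\le\sum_{i\in S}p_i(x).$$
Integrating over $h$ proves the claim.

Now cut the segment from $\omega$ to $\omega'$ into $N\ge\max\delta$ equal steps. Traverse a step from $z$ to $z'$ one coordinate at a time, in nondecreasing order of $z'_i$. Every intermediate point $x$ lies in $\mathcal W$. Indeed, a coordinate that has not started to move satisfies $x_i=z_i\le x_j+1$. One that has started satisfies $x_i\le z'_i\le x_j+1$, because either $x_j=z'_j$, or $j$ comes later and $z'_i\le z'_j\le z_j+1$.

By (b), the term $p_i(x)-p_i(x+se_i)$ in (d) equals $\|p(x),p(x+se_i)\|$. Sum (d) along the path, use the triangle inequality, and let $N\to\infty$. With the claim, this gives
$$\Phi(\omega')-\Phi(\omega)\ge\|p(\omega),p(\omega')\|+\int_0^1p(\omega+t\delta)\cdot\delta\,dt\ge\|p(\omega),p(\omega')\|+p(\omega')\cdot\delta .$$
The right side is the cost of the task. Sum over the tasks, and note that $\Phi(x)-C\min x$ is bounded on $\mathcal W$. $\square$

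**Lemma 2** *For the Rehearsal Algorithm, $p(x)$ is a distribution for each $x\in\mathcal W$. The hypotheses of Lemma 1 hold with $C=R_k$, and (d) holds with equality.*

*Proof:* For $x\in\mathcal W$ and any task $\tau$,
$$\min\big(x+(g\wedge\tau)\big)=\min\{\min(x+g+\tau),\ 1+\min x+\min(g+\tau)\}=\min(x+g+\tau).$$
Take $\tau=\xi e_I$. Then $g\wedge\tau$ is a stationary vector plus the scalar $\min(g+\tau)$, so $\mathbb E\,\Phi(x+\xi e_I)=\Phi(x)+R_kr$. Hence $\sum_ip_i(x)=kR_kr=1$.

Nonnegativity, continuity, (a) and (b) are immediate from the definitions and (2). So is (c), since $g\in\mathcal W$.

For (d), put $\phi(s)=\Phi(x+se_i)$ and $\psi(s)=\int_0^\infty e^{-u}\phi(s+u)\,du$. Then $\psi'(s)=\psi(s)-\phi(s)=p_i(x+se_i)$. Substituting $\phi=\psi-\psi'$ gives equality in (d). $\square$

**Theorem 1** *For every $k\ge2$, the Rehearsal Algorithm is $R_k$-competitive, and $C_k=R_k$.*

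*Proof:* The upper bound follows from Lemmas 1 and 2.

For the lower bound, fix $\epsilon>0$ and put $q=e^{-\epsilon}$. Draw $N$ random requests, and present each $\xi e_I$ as a group of $\lfloor\xi/\epsilon\rfloor$ copies of $\epsilon e_I$. This cannot increase OPT. We may tell the online algorithm when each group ends.

At the start of a group, the algorithm is in state $I$ with probability $1/k$. Condition on this event, on the past, and on the algorithm's random bits. The algorithm then stays for some number $j\le\infty$ of copies, and leaves if it sees another. Since $\epsilon\ge1-q$, its expected cost is at least
$$\epsilon(q+\dots+q^j)+q^{j+1}\ge q.$$
Its total expected cost is thus at least $Nq/k$. By (1), $C_k\ge qR_k$. Let $\epsilon\to0$. $\square$

## 3 The Additive Constant

Write $\ell=\ln k$. Let each state receive requests at the times of its own unit-rate Poisson process, with independent $\mathrm{Exp}(1)$ sizes. Let $\mathrm{OPT}(t)$ be the optimal cost for the requests in $(0,t]$. By (1) and Theorem 1,
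$$|\mathbb E\,\mathrm{OPT}(t)-t/C_k|\le1.\tag{3}$$

A good offline schedule hops between quiet stretches of length about $\ell$. It sometimes lengthens a stretch by sitting through requests of size about $1/\ell$. The following model, which does not involve $k$, describes this trade-off in the limit.

Let $\mu$ be the measure on $[0,\infty)$ with
$$\mu[0,y]=M(y)=\sum_{j\ge0}\frac{y^j}{(j!)^2}.$$
Let $\mathcal P_1,\mathcal P_2,\dots$ be independent Poisson processes of triples $(a,b,w)\in\mathbb R\times\mathbb R\times[0,\infty)$, each with intensity $e^{a-b}\,da\,db\,\mu(dw)$. A triple is a ticket that takes us from any point above $a$ to the point $b$, at price $w$. For $y\ge0$ put $T_0(y)=0$ and
$$T_n(y)=\max\{b:(a,b,w)\in\mathcal P_n,\ w\le y,\ a<T_{n-1}(y-w)\}.$$
Thus $T_n(y)$ is the furthest point reachable from 0 with $n$ tickets and budget $y$. Define
$$F_n=\sup_{y\ge0}\,(T_n(y)-y),\qquad \kappa=\lim_{n\to\infty}\frac{\mathbb EF_n}{n}-\gamma.\tag{4}$$
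Lemma 6 will show that the limit exists.

Given $\mathcal P_1,\dots,\mathcal P_{n-1}$, the variable $T_n(y)$ is a standard Gumbel variable plus $\ln\int_{[0,y]}e^{T_{n-1}(y-w)}\mu(dw)$. In particular it is finite. Recursions of this kind, with finitely many sites, were studied by Brunet and Derrida [5] and by Comets, Quastel and Ramírez [6].

We return to finite $k$. A *stay* is a run of consecutive requests served from one state. Let $S_n(x)$ be the first time $t$ at which the requests in $(0,t]$ cannot be served with at most $n$ stays and service cost at most $x$, the initial state being free. This is a stopping time, and a request arrives at that time. Let $X(t)$ be the total size of the requests to one state in an interval of length $t$.

The next lemma cuts schedules into blocks, as is customary in first-passage percolation [11]. Random budgets take the place of a union bound over the ways to share the budget among blocks.

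**Lemma 3** *Let $\lambda,\theta>0$, and let $\eta\sim\mathrm{Exp}(\lambda\theta)$ be independent of the requests. For all $m,n\ge1$,*
$$\mathbb E\sup_{x\ge0}e^{\lambda(S_{mn}(x)-\theta x)}\le\big(\mathbb E\,e^{\lambda S_n(\eta)}\big)^m.$$

*Proof:* Given budgets $x_1,\dots,x_m$, put $\sigma_0=0$. Let $\sigma_j$ be the first time $t$ at which the requests in $(\sigma_{j-1},t]$ cannot be served with $n$ stays and service cost at most $x_j$. Then $\sigma_m=\sigma_m(x_1,\dots,x_m)$ is nondecreasing in each budget. For fixed budgets the increments are independent copies of the $S_n(x_j)$, by the strong Markov property.

Suppose $t<S_{mn}(x)$. Split a schedule witnessing this into $m$ groups of at most $n$ stays, with service costs $x_j$ and $\sum x_j\le x$. By induction, the first $j$ groups serve only requests that arrive before $\sigma_j$. Otherwise group $j$ would serve all of $(\sigma_{j-1},\sigma_j]$. Hence $t<\sigma_m(x_1,\dots,x_m)$.

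Let $\eta_1,\dots,\eta_m$ be independent copies of $\eta$. They satisfy $\eta_j\ge x_j$ for all $j$ with probability at least $e^{-\lambda\theta x}$. Therefore
$$e^{\lambda(t-\theta x)}\le\mathbb E_{\eta_1,\dots,\eta_m}\,e^{\lambda\sigma_m(\eta_1,\dots,\eta_m)}.$$
Take the supremum over $t$ and $x$, and then the expectation over the requests. $\square$

**Lemma 4**

- (a) *$C_k\ge\mathbb ES_n(x)/(n+x+1/k)$ for all $n\ge1$ and $x\ge0$.*
- (b) *If $\mathbb E\,e^{\lambda S_n(\eta)}<e^{\lambda\theta n}$ for $\eta\sim\mathrm{Exp}(\lambda\theta)$, then $C_k\le\theta$.*
- (c) *There is an absolute constant $K$ such that, for $\ell\ge20$, $0<\lambda\le\frac23$ and all $n,y$,*
$$\mathbb E\,e^{\lambda(S_n(y/\ell)-n\ell)}\le e^{\lambda(Kn+y/2)}.$$

*Proof:* Part (a): Cut time into independent blocks, each distributed as $(0,S_n(x)]$. In each block, serve all requests but the last with at most $n$ stays and service cost at most $x$, choosing uniformly among such schedules. By symmetry, the first state of this schedule is uniform and independent of the earlier blocks.

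Move to that state just before the last request of the preceding block. That request is then free, unless it is directed at this state. This happens with probability $1/k$, and one extra move then avoids the request. So a block costs at most $n+x+1/k$ in expectation, given the earlier blocks. Wald's identity, the elementary renewal theorem and (3) give (a).

Part (b): Let $D=\sup_{m\ge1,\,x\ge0}\,(S_{mn}(x)-\theta x-\theta mn)$. By Lemma 3, $\mathbb Ee^{\lambda D}$ is bounded by a convergent geometric series, so $\mathbb ED<\infty$. Suppose an optimal schedule for $(0,t]$ has $N\ge1$ stays and service cost $x$. Then $\mathrm{OPT}(t)\ge N-1+x$. With $m=\lceil N/n\rceil$,
$$t<S_{mn}(x)\le D+\theta(\mathrm{OPT}(t)+n).$$
Take expectations, let $t\to\infty$, and use (3).

Part (c): For $s>0$ we have $\mathbb Ee^{-sX(t)}=e^{-ts/(1+s)}$. Thus
$$\Pr[S_1(x)>t]\le k\Pr[X(t)\le x]\le\exp\Big(\ell+sx-\frac{ts}{1+s}\Big).$$
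So $S_1(x)$ is stochastically at most $(1+1/s)(\ell+sx+\xi)$, where $\xi\sim\mathrm{Exp}(1)$. With $s=\ell/4$, we find that $S_1(y/\ell)-\ell$ is stochastically at most $4+0.3y+1.2\xi$.

Take $\lambda=\frac23$ and $\theta=\ell/2$. Then $\ell\eta\sim\mathrm{Exp}(\frac13)$, and
$$\mathbb Ee^{\lambda(S_1(\eta)-\ell)}\le e^{8/3}\cdot\tfrac52\cdot5=:e^{2K/3}.$$
Lemma 3, with blocks of one stay, gives (c) for $\lambda=\frac23$. Jensen's inequality gives it for smaller $\lambda$. $\square$

**Lemma 5** *For fixed $n$ and $y$, $\ S_n(y/\ell)-n\ell$ converges in distribution to $T_n(y)$ as $k\to\infty$.*

*Proof:* Extend the request processes to negative times, and fix $B>0$. For $1\le j\le n$ define the $j$th *core* $J_j=((j-1)\ell+B,\ j\ell-B]$. Call a state *quiet* in $J_j$ if its requests in $J_j$ have total size $w/\ell$ with $w\le y$. In that case record a triple $(a,b,w)$, where $(j-1)\ell+a$ is the time of the state's last request before the core, and $j\ell+b$ is the time of its first request after the core. Call these two requests the *fences*.

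Conditioning on the number of requests shows that
$$tX(t)\ \text{ has law }\ e^{-t-w/t}\mu(dw).\tag{5}$$
With $t=\ell-2B$, it follows that $k$ times the law of $w$, restricted to $[0,y]$, converges in total variation to $e^{2B}\mu$ restricted to $[0,y]$. The variables $B-a$ and $b+B$ and the two fence sizes are independent $\mathrm{Exp}(1)$ variables, independent of $w$. Also
$$e^{2B}e^{-(B-a)}e^{-(b+B)}=e^{a-b}.$$

The states are independent, and a given state is quiet in two cores with probability $O(k^{-2})$. By the Poisson limit theorem for rare events, the $n$ sets of recorded triples converge jointly, in total variation, to the restrictions of $\mathcal P_1,\dots,\mathcal P_n$ to $\{a\le B,\ b>-B,\ w\le y\}$. Couple them so that they coincide with probability $1-o(1)$. The expected number of fences of size at most $y/\ell$ is $O(1/\ell)$.

Assume that the sets coincide, that all fences are larger than $y/\ell$, and that $|T_j(w)|<B$ for all $j\le n$ and $w\le y$. The last event has probability tending to 1 as $B\to\infty$, since $T_j(0)\le T_j(w)\le T_j(y)$. It therefore suffices to prove, by induction on $j$, that
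$$S_j(w/\ell)=j\ell+T_j(w)\qquad(0\le w\le y),$$
where $S_0=0$.

Consider the last stay of a schedule. It shows that $S_j(w/\ell)$ is the largest $t$ such that, for some state $i$ and some $w'\le w$, the requests to $i$ in $[s,t)$ total at most $w'/\ell$, where
$$s=S_{j-1}((w-w')/\ell)=(j-1)\ell+T_{j-1}(w-w').$$

The triple $(a,b,w')$ that attains $T_j(w)$ has $a<B$ and $b>-B$, so it was recorded by some state. That state shows $S_j(w/\ell)\ge j\ell+T_j(w)>j\ell-B$.

Conversely, take $i$, $w'$ and $[s,t)$ attaining $S_j(w/\ell)$. By the bound just proved, $[s,t)$ contains $J_j$. So $i$ is quiet in $J_j$, with a triple $(a,b,w'')$ where $w''\le w'$. The fences are too large to lie in $[s,t)$. Hence $a<T_{j-1}(w-w')\le T_{j-1}(w-w'')$, and $t\le j\ell+b\le j\ell+T_j(w)$. $\square$

We now define two families of estimates in the limit model:
$$\Lambda=\sup_{n\ge1,\ y\ge0}\frac{\mathbb ET_n(y)-y}{n},\qquad U(n,\lambda)=\frac1{\lambda n}\ln\mathbb E\,e^{\lambda T_n(\eta)}.$$
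Here $0<\lambda\le\frac12$, and $\eta\sim\mathrm{Exp}(\lambda)$ is independent of the tickets. The first family will bound $C_k-\ell$ from below and the second from above. The next lemma shows that they leave no gap.

**Lemma 6** *$\Lambda$ is finite, $\ \inf_{n,\lambda}U(n,\lambda)\le\Lambda$, and $\ \mathbb EF_n/n\to\Lambda$.*

*Proof:* Lemma 4(c), Lemma 5 and Fatou's lemma give
$$\mathbb E\,e^{\lambda T_n(y)}\le e^{\lambda(Kn+y/2)}\qquad(0<\lambda\le\tfrac23).\tag{6}$$
Also $T_n(y)\ge T_n(0)$, which is a sum of $n$ Gumbel variables. So $T_n(y)$ is integrable, and
$$G(u)=\sup_m\frac{\mathbb ET_m(mu)}m\le K+\frac u2 .$$
Hence $\Lambda=\sup_u(G(u)-u)\le K$.

The ticket intensity is invariant under a common translation of $a$ and $b$. By concatenating journeys, $T_{n+m}(y+y')$ is therefore at least $T_n(y)$ plus an independent copy of $T_m(y')$. In particular, $T_n(nu)$ is at least the sum of $\lfloor n/m\rfloor$ independent copies of $T_m(mu)$ and fewer than $m$ copies of $T_1(0)$. The law of large numbers in $L^1$, applied for each $m$, gives $\mathbb E\,(G(u)-T_n(nu)/n)^+\to0$. Since $\mathbb ET_n(nu)/n\le G(u)$, we conclude that
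$$T_n(nu)/n\to G(u)\quad\text{in }L^1.\tag{7}$$

Fix $L>0$ and take $\lambda=L/n$. Then
$$e^{L\,U(n,L/n)}=\int_0^\infty Le^{-Lu}\ \mathbb E\,e^{LT_n(nu)/n}\,du .$$
For fixed $u$, (6) with exponent $2L/n$ gives uniform integrability. So by (7) the inner expectation tends to $e^{LG(u)}$. Again by (6), the integrand is at most $Le^{L(K-u/2)}$. Put $u_0=2(K-\Lambda)$. By dominated convergence, the integral tends to
$$\int_0^\infty Le^{L(G(u)-u)}du\le Lu_0e^{L\Lambda}+\int_{u_0}^\infty Le^{L(K-u/2)}du=(Lu_0+2)\,e^{L\Lambda}.$$
Thus
$$\limsup_{n}U(n,L/n)\le\Lambda+\frac{\ln(Lu_0+2)}L.\tag{8}$$
Letting $L\to\infty$ gives $\inf U\le\Lambda$.

Finally, $T_n$ is nondecreasing and $\Pr[\eta\ge y]=e^{-\lambda y}$, so $e^{\lambda F_n}\le\mathbb E_\eta\,e^{\lambda T_n(\eta)}$. By Jensen's inequality, $\mathbb EF_n/n\le U(n,\lambda)$, and (8) gives $\limsup\mathbb EF_n/n\le\Lambda$. The matching lower bound follows from $F_n\ge T_n(nu)-nu$ and (7). $\square$

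**Lemma 7** *$U(1,\frac12)<\gamma+2.18$ and $\Lambda>\gamma+1.15$.*

*Proof:* The variable $T_1(y)-\ln M(y)$ is standard Gumbel, so $\mathbb Ee^{T_1(y)/2}=\sqrt{\pi M(y)}$. Termwise integration gives $\int_0^\infty e^{-sy}M(y)\,dy=e^{1/s}/s$. For $\eta\sim\mathrm{Exp}(\frac12)$, the Cauchy–Schwarz inequality yields
$$\big(\mathbb E\sqrt{M(\eta)}\big)^2\le\mathbb E[M(\eta)e^{-\eta/5}]\cdot\mathbb Ee^{\eta/5}=\tfrac57e^{10/7}\cdot\tfrac53 .$$
Hence $U(1,\frac12)\le\ln\frac{25\pi}{21}+\frac{10}7<2.75<\gamma+2.18$.

For the second bound, condition on $\mathcal P_1,\dots,\mathcal P_n$. Put $V(y)=e^{T_n(y)}$, with $V(0^-)=0$, and
$$A_n=\int_0^\infty e^{-y}V(y)\,dy=\int e^{-y}\,dV(y).$$
For each usable ticket $(a,b,w)\in\mathcal P_{n+1}$, let $y=w+\min\{y':a<T_n(y')\}$ be the least budget with which it can be used, and let $v=b-y$. The pairs $(v,y)$ form a Poisson process with intensity
$$e^{-v}dv\cdot e^{-y}(\mu*dV)(dy).$$
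The largest $v$ is $F_{n+1}$, which is finite, so $A_n<\infty$. By (5), the second factor of the intensity is $eA_n$ times the law of $X(1)+Z$, where $Z$ is independent of $X(1)$ and has law $e^{-y}dV(y)/A_n$. Consequently
$$\mathbb EF_{n+1}=1+\gamma+\mathbb E\ln A_n.\tag{9}$$

Let $(v_1,y_1)$ and $(v_2,y_2)$ be the pairs with the largest and second largest $v$. The variables $u=e^{v_2-v_1}$, $y_1$ and $y_2$ are independent. Here $u$ is uniform on $(0,1)$, and each $y_i$ is distributed as $X(1)+Z$. Put $q=1-e^{-|y_1-y_2|}$. Keeping only these two tickets in $T_{n+1}$ and integrating gives $A_{n+1}\ge e^{v_1}(1+\zeta)$, where
$$\zeta=uq\ \text{ if }y_2\le y_1,\qquad\zeta=(u-1+q)^+\ \text{ if }y_2>y_1.$$
Given $q>0$, the two cases are equally likely. Since $\ln(1+\zeta)\ge\zeta-\zeta^2/2$,
$$\mathbb E[\ln(1+\zeta)\mid q]\ge\tfrac12\Big(\frac q2-\frac{q^2}6+\frac{q^2}2-\frac{q^3}6\Big)\ge\frac q4+\frac{q^2}{12}.$$

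The characteristic function of $y_1-y_2$ is nonnegative and at most $|\mathbb Ee^{itX(1)}|^2=e^{-2t^2/(1+t^2)}$. Writing $e^{-|d|}$ as the Fourier transform of the Cauchy density and substituting $t=\tan\vartheta$, we get
$$\mathbb E(1-q)\le\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-2\sin^2\vartheta}d\vartheta=e^{-1}M(\tfrac14)<0.466 .$$
Thus $\mathbb Eq>0.534$, and by convexity $\mathbb E\ln(1+\zeta)>0.157$. So $\mathbb E\ln A_{n+1}\ge\mathbb EF_{n+1}+0.157$. By (9), $\mathbb EF_{n+2}-\mathbb EF_{n+1}\ge\gamma+1.157$, and Lemma 6 finishes the proof. $\square$

**Theorem 2** *As $k\to\infty$, the competitive ratio of the Rehearsal Algorithm, which is the optimal randomized ratio for the uniform space of $k$ points, is*
$$C_k=H_k+\kappa+o(1),$$
*where $\kappa$ is defined by (4). Moreover $\kappa+\gamma=\Lambda=\inf_{n,\lambda}U(n,\lambda)$, and $1.15<\kappa<2.18$.*

*Proof:* We begin with the lower bound. Fix $n$ and $y$. Consider the schedule that begins each stay by choosing, among the $k-1$ states other than the one just requested, the state whose next request comes last. It shows that $S_n(y/\ell)$ is at least a sum of $n$ independent maxima of $k-1$ $\mathrm{Exp}(1)$ variables. Such a maximum is below $\ell-u$ with probability at most $\exp(-e^u/2)$. So the negative part of $S_n(y/\ell)-n\ell$ is uniformly integrable, and Lemma 5 gives $\mathbb ES_n(y/\ell)\ge n\ell+\mathbb ET_n(y)-o(1)$. By Lemma 4(a),
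$$C_k\ge\frac{n\ell+\mathbb ET_n(y)-o(1)}{n+y/\ell+1/k}=\ell+\frac{\mathbb ET_n(y)-y}n-o(1).$$
Hence $\liminf(C_k-\ell)\ge\Lambda$.

For the upper bound, fix $n$, $\lambda\le\frac12$ and $v>U(n,\lambda)$. Put $\theta=\ell+v$ and $\lambda'=\lambda\theta/\ell$, so that $\lambda'\to\lambda$. For $\eta\sim\mathrm{Exp}(\lambda\theta)$,
$$\mathbb E\,e^{\lambda(S_n(\eta)-n\ell)}=\int_0^\infty\lambda'e^{-\lambda'y}\ \mathbb E\,e^{\lambda(S_n(y/\ell)-n\ell)}\,dy .$$
For each $y$, the inner expectation tends to $\mathbb Ee^{\lambda T_n(y)}$, by Lemma 5 and the moment of order $\frac23$ in Lemma 4(c). Lemma 4(c) also bounds it by $e^{\lambda(Kn+y/2)}$. By dominated convergence, the integral tends to $e^{\lambda nU(n,\lambda)}<e^{\lambda nv}$. So Lemma 4(b) gives $C_k\le\ell+v$ for all large $k$.

Together with Lemma 6, these bounds give
$$\Lambda\le\liminf(C_k-\ell)\le\limsup(C_k-\ell)\le\inf U\le\Lambda=\kappa+\gamma .$$
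Since $H_k=\ell+\gamma+o(1)$, the formula for $C_k$ follows. The numerical bounds are Lemma 7. $\square$

## 4 Further Refinements

Bein, Larmore and Noga [2] closed with two conjectures. The first is that $C_3$ is about 2.53. We confirm it with a polynomial correction to their Wedge distribution.

**Theorem 3** *$2.530<C_3<2.535$.*

*Proof:* Consider the region $x_1\le x_2\le x_3\le x_1+1$. Put $a=x_2-x_1$, $b=x_3-x_2$ and $c=1+x_1-x_3$. Then $a+b+c=1$, and the derivatives in $x_1,x_2,x_3$ are $\partial_1=\partial_c-\partial_a$, $\partial_2=\partial_a-\partial_b$ and $\partial_3=\partial_b-\partial_c$. Define $\varphi=ab(15c^2+ab-2ac+4bc)/2400$ and
$$\begin{aligned}f={}&\big(a+\tfrac b2+\tfrac c3,\ \ \tfrac b2+\tfrac c3,\ \ \tfrac c3\big)\\&+\tfrac{13}{1200}\big({-8ac}+5bc+9ab,\ \ 4ac+5bc-9ab,\ \ 4ac-10bc\big)\\&+(\partial_2-\partial_3,\ \ \partial_3-\partial_1,\ \ \partial_1-\partial_2)\,\varphi .\end{aligned}$$
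Direct substitution shows that $\sum f_i=1$, that $f_1=f_2$ when $a=0$, that $f_2=f_3$ when $b=0$, and that $f_3=0$ when $c=0$. So $f$ extends continuously to $\mathcal W$ by symmetry. Let $\alpha=\sum\alpha_i\,dx_i$, where $\alpha_i=f_i-\partial_if_i$.

Follow the sorted work function along $N$ random requests, raising each requested coordinate continuously. Suppose state $i$ is requested and can rise by at most $\bar s$. Put $\psi(s)=f_i(\omega+se_i)$, so that $\psi(\bar s)=0$. The expected integral of $\alpha$ over this request is
$$\int_0^{\bar s}e^{-s}(\psi-\psi')\,ds=\psi(0)=f_i(\omega).$$
Averaging over $i$ and summing over the requests gives $\mathbb E\int\alpha=N/3$.

The three lines defining $f$ contribute $\frac52$, $\frac{13}{400}$ and $0$ to $\sum\alpha_i$, so $\sum\alpha_i=2.5325$. They contribute to $2400(\partial_1\alpha_2-\partial_2\alpha_1)$ the amounts $-400$, $\ 390+104(a-b)$, and
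$$-2400\,(\partial_1^2+\partial_2^2+\partial_3^2+3\partial_1\partial_2\partial_3)\varphi=-86a^2+118b^2-6c^2-8ab-78ac+162bc .$$
With $t=a-b$, the total is $P+Qt+10t^2$, where $P=-4+30c-42c^2$ and $Q=2-18c$. Let
$$h=\tfrac1{2400}\Big(\tfrac t2\big(P+\tfrac{10}3t^2\big)+\tfrac14Qt^2\Big).$$
Then $\partial_2h=\partial_1\alpha_2-\partial_2\alpha_1$.

The coefficients of the form $\alpha-h\,(dx_3-dx_1)$ depend only on $a,b,c$ and have constant sum. Its three curls are therefore equal, and we have just shown that one of them vanishes. So this form is the differential of $2.5325\,x_1$ plus a bounded function.

To bound $h$, note that $|t|\le1-c$, and that for $0\le c\le1$,
$$(1-c)P\ge-4,\qquad P+\tfrac{10}3(1-c)^2\le3,\qquad(1-c)^2|Q|\le2 .$$
Hence $|h|\le(2+\frac12)/2400=1/960$.

By (1) and Theorem 1, each sorted coordinate rises by $N/(3C_3)+O(1)$ in expectation. Comparing with $\mathbb E\int\alpha=N/3$ and letting $N\to\infty$ gives $|C_3-2.5325|\le1/480$. $\square$

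The second conjecture concerns the algorithms $\mathrm{SubWedge}_{k,n}$. These subdivide $\mathcal W$ by the hyperplanes $x_j-x_i\in\frac1n\mathbb Z$, assign distributions to the vertices, and interpolate linearly on each cell. The assignment must be symmetric and invariant under adding constants. The conjecture is that, for suitable vertex values, their ratios tend to $C_k$ as $n\to\infty$.

**Theorem 4** *For every $k\ge3$ and $n\ge1$, if each vertex $v$ is assigned the Rehearsal distribution $p(v)$, then $\mathrm{SubWedge}_{k,n}$ is $C_k(1+4k/n)$-competitive.*

*Proof:* We represent the interpolation by random rounding, as in the Lovász extension [12]. Let $u$ be uniform on $[0,1/n)$, and let $[x]$ be $x+u$ with each coordinate rounded down to a multiple of $1/n$. Then $[x]\in\mathcal W$ for $x\in\mathcal W$, and $\mathbb E[x]=x$.

Up to added constants, $[x]$ ranges over the vertices of the cell containing $x$, with probabilities that are affine on the cell. So the algorithm's distribution is $\tilde p(x)=\mathbb E\,p([x])$. Put
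$$\tilde\Phi(x)=\mathbb E\,\Phi([x])+\frac{4C_k}n\sum_ix_i .$$
Conditions (a), (b) and (c) of Lemma 1 are inherited from $p$ and $\Phi$, with $C=C_k(1+4k/n)$.

Condition (d) is additive along a line, so we may assume $s\le1/n$. We have $[x+se_i]=[x]+s'e_i$, where $s'\ge0$ and $\mathbb Es'=s$. Apply Lemma 2 to this rounded move and take expectations. This gives (d) for $\tilde p$ and $\mathbb E\,\Phi([x])$, except that the integral is $\mathbb E\int_0^{s'}p_i([x]+ze_i)\,dz$ in place of $\mathbb E\int_0^sp_i([x+ze_i])\,dz$.

Every argument of $p_i$ in these two integrals is within $1/n$ of $x+u$ in each coordinate. By (2), both integrands are within $2C_k/n$ of $p_i(x)$. The two expectations thus differ by at most $4C_ks/n$, which the last term of $\tilde\Phi$ pays for. $\square$

It remains open to find a closed form or a sharp numerical value for $\kappa$, and to determine how fast $C_k-H_k$ approaches it.

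## References

[1] J. Abernethy, P. Bartlett, N. Buchbinder, and I. Stanton. A regularization approach to metrical task systems. In *Proc. 21st Conf. on Algorithmic Learning Theory (ALT)*, pages 270–284. Springer, 2010.

[2] W. Bein, L. L. Larmore, and J. Noga. A better algorithm for uniform metrical task systems with few states. In *Proc. ISPAN 2005*, pages 94–99. IEEE, 2005.

[3] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[4] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39:745–763, 1992.

[5] É. Brunet and B. Derrida. Exactly soluble noisy traveling-wave equation appearing in the problem of directed polymers in a random medium. *Physical Review E*, 70:016106, 2004.

[6] F. Comets, J. Quastel, and A. F. Ramírez. Last passage percolation and traveling fronts. arXiv:1203.2368, 2012.

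[7] N. Gravin, Y. Peres, and B. Sivan. Towards optimal algorithms for prediction with expert advice. arXiv:1409.3040, 2014.

[8] S. Irani and S. Seiden. Randomized algorithms for metrical task systems. *Theoretical Computer Science*, 194:163–182, 1998.

[9] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

[10] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[11] H. Kesten. Aspects of first passage percolation. In *Lecture Notes in Mathematics* 1180, pages 125–264. Springer, 1986.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
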